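\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,geometry,natbib,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PR}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\T}{\mathfrak{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cS}{\mathcal{S}}
\setlist[enumerate]{label=(\alph*)}

\title{Risk-Aware Whittle Indices under Vanishing Discount:\\ A Large-Deviation Formula and an Exact Optimality Criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a risk-aware restless bandit, each arm is valued by the expected utility $U$ of its own discounted reward, and its Whittle index is defined by a dynamic program on a continuous augmented state. We ask what this index becomes as the discount factor $\beta$ tends to one. For concave $U$, the law of large numbers does not give the answer: on a whole interval of penalties, the values of the two actions differ by an amount exponentially small in $1/(1-\beta)$. We determine the sign of this difference. For an arm that is indexable, ergodic and nondegenerate in the risk-neutral problem, the index equals $w(x)U'(y+z\gamma(x))$ up to a uniform error $O((1-\beta)\log\frac1{1-\beta})$. Here $w(x)$ is the risk-neutral index, $y$ is the accumulated reward and $z$ is the accumulated discount. The constant $\gamma(x)$ does not depend on $U$. It is the lifetime reward at which the large-deviation rate functions of two adjacent threshold policies cross. For convex $U$ we obtain a secant formula instead. Finally, for memoryless arms, we give a necessary and sufficient condition, in terms of the constants $\gamma$, for the index policy to be asymptotically optimal under all risk-averse utilities.
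\end{abstract}

\section{Introduction}

A restless bandit (RB) consists of several Markov decision processes, called arms, that compete for a limited number of activations in each period. The standard heuristic, due to \citet{whittle}, charges a penalty for activation and ranks the arms by the penalty at which they switch to the passive action. For the risk-neutral objective, much is known about this index. There are general sufficient conditions for indexability \citep{am}, fast algorithms \citep{ggk}, and both positive and negative results on performance with many arms \citep{ww,ghosh}.

Risk-aware objectives entered this literature more recently. \citet{mate} apply a utility to each stage separately. \citet{aad}, whose model we study, apply it to the total reward of each arm. Their index depends on the state $x$, the accumulated reward $y$ and the accumulated discount $z$. They prove indexability for monotone arms with convex utility, and for arms whose two transition matrices are within $(1-\beta)/(2\beta)$ in total variation. They compute the index by bisection over a discretized dynamic program. Neither condition covers a fixed arm with a strictly concave utility and distinct transition matrices when $\beta$ is near one, and no formula for the index is given.

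One might expect this regime to be easy. With rewards normalized by $1-\beta$, as in the experiments of \citet{aad}, the lifetime reward under a stationary policy is nearly deterministic. The index should then be the risk-neutral index times a marginal utility, much as in gradient scheduling \citep{stolyar}. The difficulty is to say at which reward the marginal utility is evaluated. Activating a state moves the arm from one long-run reward rate to another, and every rate between the two is consistent with the deterministic limit. We show that rare events select one of them.

The closest asymptotic results concern other limits. Risk sensitivity fades late in the horizon, that is, as $z\to0$; see \citet{jaquette} for exponential utility and \citet{moghimi} for smooth utilities. \citet{bps} study $\beta\to1$ for exponential utility of the unnormalized reward. In the multi-secretary problem, \citet{ag} obtain bounded regret by switching actions at the midpoint of two adjacent rates. The comparison policy in our proof has the same form, but we must locate the switching point of the \emph{optimal} policy. For this we adapt the saddle-point method of \citet{br}, which \citet{km} developed for Markov chains, to discounted sums. Large deviations of weighted sums of independent variables are treated by \citet{ks}. The crossing of two rate functions is familiar from hypothesis testing \citep{chernoff}, and we borrow the name \emph{Chernoff point} from that literature \citep{nielsen}. We know of no earlier appearance of it in a bandit index.

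We make three contributions. First, we give a formula for the index of a risk-averse arm, with an error bound uniform in $(y,z)$, and show that indexability can fail only within a window of penalties of the same vanishing size. Second, we identify the limit for risk-seeking arms, and for S-shaped utilities where they touch their concave envelope. Third, for memoryless arms we characterize when the index policy is asymptotically optimal as $\beta\to1$. Two systems with the same deterministic limit can receive opposite answers.

Section~\ref{sec:prob} states the problem. Section~\ref{sec:index} derives the limiting index, Section~\ref{sec:policy} studies the index policy, and Section~\ref{sec:conc} concludes. Complete proofs are in the appendices.

\section{Problem Definition}\label{sec:prob}

\subsection{Notation}
Throughout, $\eps:=1-\beta$ and $v^+:=\max\{v,0\}$ for a real expression $v$. Superscripts $\pm$ on named objects refer to two policies $\pi^\pm$ defined below. The letters $c$ and $C$ denote positive constants that may change from line to line. They may depend on the arm and the utility but not on $\eps$, and all estimates are for sufficiently small $\eps$. Stationary policies are deterministic. We write $\E_x^\pi$ for expectation under policy $\pi$ from state $x$, and $\E_x^{a,\pi}$ when the first action is $a$ and $\pi$ is followed afterwards.

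\subsection{Risk-Aware RB}
An arm has a finite state space $\mathcal X$, actions $0$ (passive) and $1$ (active), transition probabilities $P(x'|x,a)$ and rewards $r(x,a)\in[0,1]$. Its lifetime reward and its use of the budget are
\[
J:=\eps\sum_{t\ge0}\beta^t r(X_t,A_t),\qquad B:=\eps\sum_{t\ge0}\beta^tA_t .
\]
Its utility $U$ is $C^2$ with $U'>0$ on an open interval containing $[0,1]$. We call $U$ \emph{risk-averse} if $U''<0$ on $[0,1]$, and \emph{risk-seeking} if $U''>0$ there. Given $N$ independent arms, of which at most $M$ may be active in each period, the problem of \citet{aad} is to maximize $\sum_i\E[U^i(J^i)]$ over history-dependent policies.

\subsection{The Relaxed Problem}
For one arm, a penalty $\lambda\ge0$ and $(y,z)\in\cD:=\{y\ge0,\ z>0,\ y+z\le1\}$, let
\[
V(x,y,z):=\sup_\pi\E_x^\pi[U(y+zJ)-\lambda zB],\qquad
(\T_av)(x,y,z):=\sum_{x'}P(x'|x,a)\,v(x',y+\eps zr(x,a),\beta z).
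\]
The supremum is attained, $V=\max_a(\T_aV-\lambda\eps za)$, and the maximizers define the optimal decision rules $f^*_\lambda$ \citep{brieder,aad}. The penalty of \citet{aad} is $\eps\lambda$ in our units, which does not affect the ranking of arms. The normalized advantage of activation is
\[
\Delta_\beta(x,y,z;\lambda):=\frac{(\T_1V-\T_0V)(x,y,z)}{\eps z}-\lambda .
\]

\begin{definition}[Risk-aware Whittle index]
Given optimal decision rules $\{f^*_\lambda\}_{\lambda\ge0}$, let $W_\beta(x,y,z):=\inf\{\lambda\ge0:f^*_\lambda(x,y,z)=0\}$. The arm is \emph{indexable} if the rules can be chosen non-increasing in $\lambda$, in which case we choose them so.
\end{definition}

We use $W_\beta$ whether or not the arm is indexable.

\medskip\noindent\textbf{Problem VDI (Vanishing-Discount Index):} Given an arm and a utility, determine the limit of $W_\beta(x,y,z)$ as $\beta\to1$.

\section{The Limiting Whittle Index}\label{sec:index}

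\subsection{The Case of the Risk-Neutral Arm}
For a penalty $\omega\in\mathbb R$, consider the average-reward optimality equation
\begin{equation}\label{eq:aoe}
\rho(\omega)+h_\omega(x)=\max_a\Big\{r(x,a)-\omega a+\sum_{x'}P(x'|x,a)h_\omega(x')\Big\}.
\end{equation}
Let $\alpha(x,\omega)$ be the value of the braces at $a=1$ minus their value at $a=0$.

\begin{assumption}\label{as:arm}
Every stationary policy has a single recurrent class. Moreover, there are numbers $w(x)$ such that $\operatorname{sgn}\alpha(x,\omega)=\operatorname{sgn}(w(x)-\omega)$ for all $x$ and $\omega$.
\end{assumption}

The first condition ensures that \eqref{eq:aoe} has a solution \citep[Chapter 8]{puterman}, with $h_\omega$ unique up to a constant (Lemma~\ref{lem:stab}). The second is risk-neutral indexability, as tested by \citet{ggk}.

For a stationary policy $\pi$, let $b^\pi$ and $g^\pi$ be its long-run activation frequency and reward. Let $\cR$ be the convex hull of the points $(b^\pi,g^\pi)$. Then $\rho(\omega)=\max_{\cR}(g-\omega b)$, and the maximum is attained by the threshold policy $\pi_\omega$ that activates $\{x:w(x)>\omega\}$.

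The law of large numbers replaces the relaxed problem by the maximization over $\cR$ of
\[
F(b,g):=\int_0^gU'(y+zv)\,dv-\lambda b .
\]
The next result records what this approximation says about the optimal action.

\begin{proposition}[First-order limit]\label{prop:first}
Let Assumption~\ref{as:arm} hold, let $(y,z)$ lie in the closure of $\cD$, and let $\lambda\ge0$. Suppose that $U'(y+zg)$ has the same value $p$ at all maximizers $(b,g)$ of $F$ on $\cR$. If $\beta_n\to1$, $\cD\ni(y_n,z_n)\to(y,z)$ and $\lambda_n\to\lambda$, then
\[
\Delta_{\beta_n}(x,y_n,z_n;\lambda_n)\to p\,\alpha(x,\lambda/p)\qquad\text{for every }x .
\]
\end{proposition}

See Appendix~\ref{app:first} for the proof.

\subsection{The Chernoff Point of a State}
Fix a state $\bar x$ with $w:=w(\bar x)>0$. Let $\pi^+$ activate $\{x:w(x)\ge w\}$ and let $\pi^-$ activate $\{x:w(x)>w\}$. Denote their transition matrices, reward vectors and long-run averages by $P^\pm$, $r^\pm$ and $(b^\pm,g^\pm)$. Let $\underline r^\pm$ and $\overline r^\pm$ be the smallest and largest mean reward of a cycle in the transition graph of $P^\pm$. We call $x$ a \emph{marginal state} if $w(x)=w$.

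\begin{assumption}\label{as:state}
\begin{enumerate}
\item All marginal states have the same rows $P(\cdot|x,0)$ and $P(\cdot|x,1)$, and the same value of $r(x,1)-r(x,0)$.
\item $P^+$ and $P^-$ are irreducible and aperiodic.
\item The open intervals $(\underline r^+,\overline r^+)$ and $(\underline r^-,\overline r^-)$ intersect.
\end{enumerate}
\end{assumption}

Condition (a) is void when the indices are distinct. Conditions (b) and (c) hold, for example, when all transition probabilities are positive and the reward is a non-constant function of the state alone. Assumptions~\ref{as:arm} and~\ref{as:state} are in force for the rest of this section.

Let $\Lambda^\pm(s)$ be the logarithm of the Perron root of $G^\pm_s:=\operatorname{diag}(e^{sr^\pm})P^\pm$, and define
\[
K^\pm(s):=\int_0^s\frac{\Lambda^\pm(\tau)}{\tau}\,d\tau,\qquad I^\pm(u):=\sup_{s\in\mathbb R}\{su-K^\pm(s)\}.
\]
The function $I^\pm$ governs the large deviations of $J$ under $\pi^\pm$, at speed $1/\eps$.

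\begin{lemma}[Chernoff point]\label{lem:gamma}
We have $b^-<b^+$, $g^-<g^+$ and $(K^\pm)''>0$. The function $I^\pm$ is finite exactly on $(\underline r^\pm,\overline r^\pm)$, where it is smooth and strictly convex with minimum $I^\pm(g^\pm)=0$. There is a unique $\gamma=\gamma(\bar x)\in(g^-,g^+)$ such that
\[
I^+(\gamma)=I^-(\gamma)=:I^*<\infty .
\]
\end{lemma}

See Appendix~\ref{app:tech} for the proof.

\subsection{Risk-Averse Arms}
Let $U$ be risk-averse and take $\lambda=wU'(y+zu)$ with $u\in(g^-,g^+)$. Then $F$ is maximized at the point with $g=u$ on the segment joining $(b^-,g^-)$ to $(b^+,g^+)$. The limit in Proposition~\ref{prop:first} is therefore $p\,\alpha(\bar x,w)=0$ on a whole interval of penalties. Our main result resolves this tie.

\begin{theorem}[Index of a risk-averse arm]\label{thm:main}
Let $U$ be risk-averse and set $\overline W(y,z):=w\,U'(y+z\gamma)$.
\begin{enumerate}
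\item There is $C$ such that, for all small $\eps$, all $(y,z)\in\cD$ and all $\lambda\ge0$,
\begin{equation}\label{eq:sign}
|\lambda-\overline W(y,z)|>C\eps\log(1/\eps)\quad\Longrightarrow\quad
\operatorname{sgn}\Delta_\beta(\bar x,y,z;\lambda)=\operatorname{sgn}(\overline W(y,z)-\lambda).
\end{equation}
In particular, for every choice of optimal decision rules,
\[
\sup_{(y,z)\in\cD}\big|W_\beta(\bar x,y,z)-w(\bar x)\,U'(y+z\gamma(\bar x))\big|\le C\eps\log(1/\eps).
\]
\item For fixed $(y,z)\in\cD$ and $u\in(g^-,g^+)\setminus\{\gamma\}$,
\[
\eps\log\big|\Delta_\beta(\bar x,y,z;wU'(y+zu))\big|\to-\min\{I^+(u),I^-(u)\}.
\]
\end{enumerate}
\end{theorem}

\textbf{\textit{Proof Sketch.}} Subtracting a tangent line from $U$ turns the relaxed problem into that of steering $J$ to the target $u$. Switching between $\pi^+$ and $\pi^-$ is free, while every other deviation has a cost. The agent loses if $J$ falls short of $u$ despite $\pi^+$, or exceeds $u$ despite $\pi^-$. These events have probabilities of about $e^{-I^+(u)/\eps}$ and $e^{-I^-(u)/\eps}$, and the optimal action guards against the more likely one. Exponential rates alone cannot prove this, because a single action changes the loss only by a bounded factor. We therefore compare the two actions by a saddle-point estimate (Appendix~\ref{app:tail}), and transfer the comparison to the optimal value through upper and lower bounds whose difference is of smaller order (Appendix~\ref{app:plateau}). Appendix~\ref{app:main} completes the proof. \qed

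\medskip
Part (a) requires no monotonicity of the arm and no closeness of its two transition matrices. It confines any failure of indexability at $(\bar x,y,z)$ to a window of width $O(\eps\log(1/\eps))$. We make no claim about the sign inside that window.

\subsection{Other Risk Attitudes}
Call a point $m$ \emph{exposed} if $U''(m)<0$ and the tangent to $U$ at $m$ lies strictly above $U$ on $[0,1]\setminus\{m\}$. For an S-shaped utility, such as the logistic utility of \citet{aad}, these points lie on the part of the graph that touches the concave envelope.

\begin{theorem}\label{thm:other}
Fix $(y,z)\in\cD$.
\begin{enumerate}
\item Let $U$ be risk-seeking, let $\Pi^+:=\{\pi_\omega:0<\omega<w\}$ and $\Pi^-:=\{\pi_\omega:\omega\ge w\}$, and set
\[
\widehat W:=\max_{\pi\in\Pi^+}\ \min_{\pi'\in\Pi^-}\ \frac{U(y+zg^\pi)-U(y+zg^{\pi'})}{z\,(b^\pi-b^{\pi'})}.
\]
For all but finitely many $\lambda>0$, $\Delta_\beta(\bar x,y,z;\lambda)$ has a nonzero limit with the sign of $\widehat W-\lambda$.
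\item Let $U$ be arbitrary and let $y+z\gamma$ be exposed. Then \eqref{eq:sign} holds for all $\lambda$ in a fixed neighborhood of $\overline W:=wU'(y+z\gamma)$.
\end{enumerate}
Hence, along any sequence $\beta\to1$ for which the arm is indexable, $W_\beta(\bar x,y,z)$ tends to $\widehat W$ in case (a) and to $\overline W$ in case (b).
\end{theorem}

See Appendix~\ref{app:main} for the proof. The risk-seeking limit involves only long-run averages, whereas the risk-averse limit also involves the fluctuations of the reward.

\subsection{Computation of the Indices}
Let $\theta^\pm(v)$ be the nonzero root of $\Lambda^\pm(\theta)=\theta v$. Since $(I^\pm)'=\theta^\pm$, the Chernoff point solves the monotone scalar equation
\begin{equation}\label{eq:area}
\int_{g^-}^{\gamma}\theta^-(v)\,dv=\int_\gamma^{g^+}|\theta^+(v)|\,dv .
\end{equation}
This involves only Perron roots of $|\mathcal X|\times|\mathcal X|$ matrices. The two numbers $w(x)$ and $\gamma(x)$ then give the limiting index for every $(y,z)$ and every risk-averse utility. In contrast, Theorem~\ref{thm:main}(b) shows that bisection on $\lambda$ must resolve exponentially small differences. An error in $V$ that is polynomial in $\eps$ does not certify the optimal action at any fixed penalty strictly between $wU'(y+zg^+)$ and $wU'(y+zg^-)$.

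\section{Performance of the Index Policy}\label{sec:policy}

The Chernoff point has an exponentially small effect on the value of a single relaxed arm. Once arms compete, it determines their priorities and has an effect of order one.

Call an arm \emph{memoryless} if its reward depends only on the state, if $P(\cdot|x,a)$ has full support and does not depend on $x$, and if the mean reward $g_a$ of the next state satisfies $g_1>g_0$. Then $h_\omega=r$ solves \eqref{eq:aoe}, so all states have index $w=g_1-g_0$ and Assumptions~\ref{as:arm} and~\ref{as:state} hold. Define
\[
\zeta:=\frac{\gamma-g_0}{g_1-g_0}\in(0,1).
\]
Consider $N$ such arms with $1\le M<N$. The index policy activates the $M$ arms with the largest $W^i_\beta(X^i_t,Y^i_t,\beta^t)$, where $Y_t^i:=\eps\sum_{s<t}\beta^sr^i(X^i_s)$. Ties are broken arbitrarily. We call it \emph{asymptotically optimal} if its optimality gap tends to zero as $\beta\to1$.

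\begin{theorem}[Optimality criterion]\label{thm:policy}
For memoryless arms, the index policy is asymptotically optimal for all risk-averse utilities $U^1,\dots,U^N$ if and only if every $\cS\subseteq\{1,\dots,N\}$ satisfies
\begin{equation}\label{eq:crit}
\sum_{j\in\cS}\zeta^j\le1\ \text{ if }|\cS|=N-M,\qquad
\sum_{j\in\cS}(1-\zeta^j)\le1\ \text{ if }|\cS|=M .
\end{equation}
If \eqref{eq:crit} fails, there are quadratic risk-averse utilities for which the gap stays bounded away from zero.
\end{theorem}

\textbf{\textit{Proof Sketch.}} By Theorem~\ref{thm:main}, arm $j$ is ranked as if it were going to be active for a fraction $\zeta^j$ of the remaining discounted time. The first inequality prevents any arm from receiving more than its optimal share of the budget. The second prevents any arm from falling too far behind to catch up. If either fails, suitable utilities force such an irreversible error at the start. See Appendix~\ref{app:policy}. \qed

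\begin{corollary}\label{cor}
\begin{enumerate}
\item If $N\ge5$ and $2\le M\le N-2$, then \eqref{eq:crit} fails for all memoryless arms.
\item Let $N=3$ and $M=1$. Suppose that each arm has states $\{0,1\}$ and reward $r(x)=x$, and moves to state $1$ with probability $q_a$ under action $a$, where $0<q_0<q_1<1$. Then \eqref{eq:crit} holds if and only if $q_0+q_1\le1$.
\end{enumerate}
\end{corollary}

For instance, $(q_0,q_1)=(0.1,0.5)$ and $(q_0,q_1)=(0.5,0.9)$ give the same risk-neutral index, and the same deterministic limit up to a translation of the rewards. The index policy is asymptotically optimal for all risk-averse utilities in the first system. In the second it can lose a constant amount.

\section{Conclusion}\label{sec:conc}
For a patient risk-averse agent, the Whittle index of a state reduces to two constants, its risk-neutral index and its Chernoff point. The second is invisible in the deterministic limit, yet it decides whether the index policy is asymptotically optimal for memoryless arms. Our analysis does not cover absorbing states, non-smooth utilities or the finite-horizon model. It also leaves open whether risk-averse arms are exactly indexable for all $\beta$ close to one.

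\appendix

\section{Technical Lemmas and Proof of Lemma~\ref{lem:gamma}}\label{app:tech}

\subsection{Technical Lemmas}
We use two elementary facts. First, if $(b,g)$ and $(b',g')$ are optimal in $\cR$ for penalties $\omega$ and $\omega'$, then $\omega'(b'-b)\le g'-g\le\omega(b'-b)$. Hence
\begin{equation}\label{eq:mono}
0\le\omega<\omega'\quad\Longrightarrow\quad b'\le b\ \text{ and }\ g'\le g .
\end{equation}
Second, let $H(x,y,z)=\E_x^\pi f(y+zJ)$ with $f$ continuous, and let $(X_t,Y_t,Z_t)$ be the augmented state under any policy, started at $(x,y,z)$. Since $Z_t=\beta^tz$, the sequence $H(X_t,Y_t,Z_t)$ converges uniformly to $f(y+zJ)$. One-step inequalities for $H$ may therefore be summed over all $t$. We call this \emph{telescoping}.

\begin{lemma}\label{lem:stab}
If the vectors $v_n$ satisfy \eqref{eq:aoe} in place of $h_\omega$ up to an error $o(1)$, then $\max(v_n-h_\omega)-\min(v_n-h_\omega)\to0$.
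\end{lemma}
\begin{proof}
Let $d_n=v_n-h_\omega$, and let $\pi$ and $\pi_n$ attain the maxima for $h_\omega$ and $v_n$. Then $P^\pi d_n-o(1)\le d_n\le P^{\pi_n}d_n+o(1)$. If the claim fails, rescale $d_n$ affinely to have minimum $0$ and maximum $1$, and pass to a subsequence. The limit $d$ satisfies $P^\pi d\le d\le P^{\pi'}d$ for some $\pi'$. Thus $\{d=0\}$ is closed under $\pi$ and $\{d=1\}$ is closed under $\pi'$. Combining the two policies gives two recurrent classes, a contradiction.
\end{proof}

\begin{lemma}\label{lem:couple}
For a stationary $\pi$ and an $\ell$-Lipschitz function $f$,
$|\E_x^{1,\pi}f(y+zJ)-\E_x^{0,\pi}f(y+zJ)|\le C\ell\eps z$, where $C$ depends only on the arm.
\end{lemma}
\begin{proof}
Let $\tau\ge1$ be the first visit to a fixed recurrent state of $\pi$, and let $J'=\eps\sum_t\beta^tr(X_{\tau+t},A_{\tau+t})$. The law of $J'$ does not depend on the first action. Moreover $|J-J'|\le1-\beta^\tau\le\eps\tau$ and $\E\tau\le C$.
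\end{proof}

\begin{lemma}\label{lem:gap}
There are $w_\beta=w+O(\eps)$, a vector $v_\beta$ and a constant $d_0>0$ such that
\[
d(x,a):=v_\beta(x)-r(x,a)+w_\beta a-\beta\sum_{x'}P(x'|x,a)v_\beta(x')
\]
vanishes for $a\in\{\pi^+(x),\pi^-(x)\}$ and is at least $d_0$ otherwise. For every policy $\pi$,
\begin{equation}\label{eq:gap}
\E_x^\pi[J-w_\beta B]=\eps v_\beta(x)-\eps\,\E^\pi_x\sum_t\beta^td(X_t,A_t).
\end{equation}
\end{lemma}
\begin{proof}
Let $\alpha_\beta(x,\omega)$ be the advantage of activation computed from the discounted value of $\pi^+$ for the reward $r-\omega a$. It is affine in $\omega$. Since $(P^+)^t$ converges geometrically and $1-\beta^t\le\eps t$, its coefficients are within $O(\eps)$ of those of the advantage $\alpha_1(x,\omega)$ computed from the bias of $\pi^+$.

For $\omega\le w$ close to $w$, the policy $\pi^+$ attains the maximum in \eqref{eq:aoe}, so $\alpha_1=\alpha$ there. By Assumption~\ref{as:arm}, $\alpha_1(\bar x,\cdot)$ has negative slope and vanishes at $w$. Hence $\alpha_\beta(\bar x,\cdot)$ has a root $w_\beta=w+O(\eps)$. By Assumption~\ref{as:state}(a), this is a root at every marginal state. At any other state, $\alpha_\beta(x,w_\beta)\to\alpha(x,w)\ne0$, whose sign agrees with $\pi^\pm(x)$. Take $v_\beta$ to be the discounted value of $\pi^+$ at penalty $w_\beta$. Summing $\beta^td(X_t,A_t)$ gives \eqref{eq:gap}.
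\end{proof}

\subsection{Proof of Lemma~\ref{lem:gamma}}
Both $\pi^+$ and $\pi^-$ are optimal at penalty $w$, so $g^+-g^-=w(b^+-b^-)$. For $\omega$ slightly below $w$, the policy $\pi^+$ is optimal, while $\pi^-$ takes a strictly suboptimal action at its recurrent state $\bar x$. Hence $(w-\omega)(b^+-b^-)>0$, which gives $b^+>b^-$ and $g^+>g^-$.

We now drop the superscripts and use standard facts on tilted primitive matrices \citep[see][]{miller}. The function $\Lambda$ is analytic, with $\Lambda(0)=0$ and $\Lambda'(0)=g$. The ratio $\Lambda(s)/s$ tends to $\overline r$ and $\underline r$ as $s\to+\infty$ and $s\to-\infty$. Finally, $\Lambda''>0$ unless all cycle means coincide, which Assumption~\ref{as:state}(c) excludes.

Thus $K''(s)=\int_0^1\tau\Lambda''(\tau s)\,d\tau>0$, and $K'(s)=\Lambda(s)/s$ maps $\mathbb R$ onto $(\underline r,\overline r)$. On this interval $I'=(K')^{-1}$. The function $s\overline r-\Lambda(s)$ is increasing and positive for $s>0$, so $s\overline r-K(s)\ge c\log s$ for $s\ge1$. Hence $I=\infty$ on $[\overline r,\infty)$, and $I(u)\to\infty$ as $u\uparrow\overline r$ by lower semicontinuity. The lower endpoint is symmetric.

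The interval $(\max\{g^-,\underline r^+\},\min\{g^+,\overline r^-\})$ is nonempty by Assumption~\ref{as:state}(c). On it, $I^+-I^-$ is continuous and strictly decreasing. At the left endpoint $I^-$ is finite, and either $I^+\to\infty$ or $I^-=0<I^+$. So the difference is positive near the left endpoint, and likewise negative near the right one. It therefore has exactly one zero. \qed

\section{Proof of Proposition~\ref{prop:first}}\label{app:first}

\textbf{Step 1. Concentration.} Let $\ell$ be a linear function on $\mathbb R^2$. The optimality equation for the reward $\ell(a,r(x,a))$ provides a vector $h$ such that, under any policy,
\[
\ell(A_t,r(X_t,A_t))\le\max_{\cR}\ell+h(X_t)-\E[h(X_{t+1})\mid X_t,A_t].
\]
Multiply by $\eps\beta^t$ and sum. Then $\ell(B,J)$ is at most $\max_\cR\ell+O(\eps)$ plus a martingale sum of variance $O(\eps)$. Since $\cR$ is defined by finitely many linear inequalities, the distance from $(B,J)$ to $\cR$ tends to zero in probability, uniformly over policies. Conversely, every point of $\cR$ is a limit in probability of $(B,J)$: follow stationary policies on consecutive time blocks whose discounted weights approximate the convex coefficients of the point.

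The objective at $(y_n,z_n,\lambda_n)$ is $U(y_n)+z_n\E F_n(B,J)$, where $F_n\to F$ uniformly on $[0,1]^2$. Hence, under optimal policies, every weak limit of the law of $(B,J)$ is carried by the maximizers of $F$ on $\cR$. By the first-order condition, each maximizer also maximizes $pg-\lambda b$, so it satisfies $pg-\lambda b=p\rho(\omega)$ with $\omega:=\lambda/p$.

\textbf{Step 2. Expansion of the Bellman equation.} Fix $r\in[0,1]$, and let $y_n'=y_n+\eps z_nr$ and $z_n'=\beta_nz_n$. For a fixed policy, the objective at $(y'_n,z'_n)$ minus the objective at $(y_n,z_n)$ equals
\[
\eps z_n\big(\E[U'(y_n+z_nJ)(r-J)+\lambda_nB]+O(\eps)\big).
\]
Evaluate this at a policy that is optimal for $(y_n,z_n)$, and at one that is optimal for $(y'_n,z'_n)$. Step~1 applies to both, so
\[
V(x',y_n',z_n')=V(x',y_n,z_n)+p\eps z_n\,(r-\rho(\omega)+o(1)).
\]
Substituting this in the Bellman equation shows that $v_n:=V(\cdot,y_n,z_n)/(p\eps z_n)$ satisfies \eqref{eq:aoe} up to $o(1)$. It also gives
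\[
\Delta_{\beta_n}/p=r(x,1)-r(x,0)-\omega+\sum_{x'}\big(P(x'|x,1)-P(x'|x,0)\big)v_n(x')+o(1).
\]
By Lemma~\ref{lem:stab}, the right side tends to $\alpha(x,\omega)$. \qed

\section{The Effect of One Action on the Tails}\label{app:tail}

Let $\cE^+(u):=e^{-I^+(u')/\eps}$, where $u'$ is the point of $[\gamma,g^+]$ nearest to $u$. Define $\cE^-$ in the same way from $I^-$ and $[g^-,\gamma]$. Thus $\cE^+$ increases from $e^{-I^*/\eps}$ to $1$, and $\cE^-$ decreases from $1$ to $e^{-I^*/\eps}$.

\begin{lemma}\label{lem:tail}
For all $x$, $a$ and $u\in\mathbb R$,
\begin{equation}\label{eq:chern}
\PR_x^{a,\pi^+}(J\le u)\le C\cE^+(u),\qquad \PR_x^{a,\pi^-}(J\ge u)\le C\cE^-(u).
\end{equation}
For every marginal state $x$,
\begin{align}
D^+(u)&:=\E_x^{0,\pi^+}(u-J)^+-\E_x^{1,\pi^+}(u-J)^+\ge c\eps^{3/2}\cE^+(u)&&\text{for all }u\ge\gamma,\label{eq:Dp}\\
D^-(u)&:=\E_x^{1,\pi^-}(J-u)^+-\E_x^{0,\pi^-}(J-u)^+\ge c\eps^{3/2}\cE^-(u)&&\text{for all }u\le\gamma.\label{eq:Dm}
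\end{align}
\end{lemma}

\begin{proof}
We prove the statements for $\pi^-$, and omit the superscript from $G^-_s$, $\Lambda^-$ and $K^-$. The statements for $\pi^+$ follow by the same argument after replacing $r$ with $1-r$ and exchanging the two policies.

Fix a marginal state $x$, and write $[v]:=v/v(x)$ for a vector $v$. Let $\theta^*>0$ solve $K'(\theta^*)=\gamma$. The vector $\mu_s(x'):=\E^{\pi^-}_{x'}e^{sJ/\eps}$ is entire in $s$ and satisfies $\mu_s=G_s\mu_{\beta s}$.

\textbf{Step 1. The transform near the real axis.} By the Perron--Frobenius theorem and analytic perturbation, there is an open rectangle $\Omega\supset[0,\theta^*]$ in $\mathbb C$ with the following property. On a neighborhood of its closure, $G_s$ has a simple eigenvalue $e^{\Lambda(s)}$ that strictly dominates the others in modulus, with an analytic eigenvector $k_s$ normalized by $k_s(x)=1$. Note that $k_0=\mathbf 1$ and $\beta\Omega\subset\Omega$.

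The matrices $e^{-n\Lambda(s)}G_s^n$ converge uniformly on $\Omega$ to rank-one projections onto $k_s$. Hence there are $n$ and $\delta>0$ such that
\[
\|[G_s^nv]-k_s\|\le\tfrac12\|v-k_s\|\qquad\text{whenever }s\in\Omega\text{ and }\|v-k_s\|\le2\delta .
\]
We also have $G_sG_{\beta s}\cdots G_{\beta^{n-1}s}=G_s^n+O(\eps)$ and $k_{\beta^ns}=k_s+O(\eps)$. Put $e(s):=\|[\mu_s]-k_s\|$. If $\mu_{\beta^ns}(x)\neq0$ and $e(\beta^ns)\le\delta$, it follows that $\mu_s(x)\ne0$ and
\[
e(s)\le\tfrac12e(\beta^ns)+C_1\eps .
\]
For fixed $\eps$, $e(s)\to0$ as $s\to0$. Backward induction along $s,\beta^ns,\beta^{2n}s,\dots$ therefore gives $e\le2C_1\eps$ on $\Omega$. The function $[\mu_s]-k_s$ is analytic and vanishes at $0$, so the Schwarz lemma improves this bound to $O(\eps|s|)$. Consequently
\begin{equation}\label{eq:direction}
[\mu_{\beta s}]=k_s+O(\eps|s|),\qquad \mu_s(x)/\mu_{\beta s}(x)=e^{\Lambda(s)}(1+O(\eps|s|)).
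\end{equation}
Multiply the second relation along $s,\beta s,\beta^2s,\dots$. The sum $\eps\sum_t\Lambda(\beta^ts)$ is a Riemann sum of mesh $\eps$ for $\int_0^1\Lambda(\tau s)\tau^{-1}d\tau=K(s)$, and the integrand is Lipschitz. We obtain
\begin{equation}\label{eq:mgf}
c\le|\mu_s(x)e^{-K(s)/\eps}|\le C\qquad(s\in\Omega).
\end{equation}
The upper bound extends to every component of $\mu_s$. So does the lower bound for real $s$, since then $k_s>0$.

Changing the first action alters the transform at $\theta\in[0,\theta^*]$ by a bounded factor. Markov's inequality with $K'(\theta)=u$ thus proves \eqref{eq:chern} for $u\in[g^-,\gamma]$. The bound is trivial for $u<g^-$, and follows by monotonicity for $u>\gamma$.

\textbf{Step 2. The effect of the first action.} Let $\tilde\mu_s:=\E_x^{1,\pi^-}e^{sJ/\eps}=(G^+_s\mu_{\beta s})(x)$. By \eqref{eq:direction},
\[
\tilde\mu_s/\mu_s(x)=\kappa(s)+O(\eps|s|),\qquad \kappa(s):=\frac{(G_s^+k_s)(x)}{(G_sk_s)(x)},\qquad\kappa(0)=1.
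\]
Hence $q(s):=s^{-1}e^{-K(s)/\eps}(\tilde\mu_s-\mu_s(x))$ is analytic and bounded on $\Omega$, uniformly in $\eps$.

We claim that $q\ge c$ on $[0,\theta^*]$. For $\theta\in(0,\theta^*]$, the ratio $(G_\theta^+k_\theta)/(G_\theta k_\theta)$ equals $\kappa(\theta)$ at all marginal states, by Assumption~\ref{as:state}(a), and equals $1$ elsewhere. So $G^+_\theta k_\theta\le\max\{\kappa(\theta),1\}e^{\Lambda(\theta)}k_\theta$. This bounds the Perron root of $G^+_\theta$, and by convexity of $\Lambda^+$,
\[
\log\max\{\kappa(\theta),1\}\ge\Lambda^+(\theta)-\Lambda(\theta)\ge\theta g^+-\theta K'(\theta)\ge\theta(g^+-\gamma).
\]
Thus $(\kappa(\theta)-1)/\theta\ge g^+-\gamma>0$. The claim follows from \eqref{eq:mgf}, and at $\theta=0$ by continuity.

\textbf{Step 3. High frequencies.} Write $s=\theta+i\xi$ with $\theta\in[0,\theta^*]$. Since $K''>0$, there is a small $\xi_0>0$ such that $\operatorname{Re}K(s)\le K(\theta)-c\xi^2$ for $|\xi|\le\xi_0$, and these points form a compact subset of $\Omega$. If $|\xi|>\xi_0$, choose $t\ge1$ with $\beta^t|\xi|\in[\xi_0/2,\xi_0]$. By \eqref{eq:mgf}, $|\mu_{\beta^ts}|\le Ce^{-c/\eps}\mu_{\beta^t\theta}$ componentwise. Since $|G_{\beta^js}|\le G_{\beta^j\theta}$ entrywise, this propagates to $|\mu_{\beta s}|\le Ce^{-c/\eps}\mu_{\beta\theta}$. Therefore
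\begin{equation}\label{eq:high}
|\mu_s(x)|+|\tilde\mu_s|\le Ce^{-c/\eps}e^{K(\theta)/\eps}\qquad(|\xi|>\xi_0).
\end{equation}
In particular, no non-lattice condition is needed.

\textbf{Step 4. Inversion.} For $\theta>0$ and real $v$, we have $v^+=\frac1{2\pi}\int e^{sv}s^{-2}d\xi$. Hence, for $\theta\in(0,\theta^*]$,
\[
D^-(u)=\frac{\eps}{2\pi}\int_{\mathbb R}e^{-su/\eps}\,\frac{\tilde\mu_s-\mu_s(x)}{s^2}\,d\xi .
\]
Let $\Xi$ be normal with mean $(K'(\theta)-u)/\eps$ and variance $K''(\theta)/\eps$. For $|\xi|\le\xi_0$, Cauchy's estimate for $q'$ and Taylor's formula for $K$ give, uniformly in $u\in\mathbb R$,
\[
q(s)e^{(K(s)-su)/\eps}=e^{(K(\theta)-\theta u)/\eps}\Big[q(\theta)\,\E e^{i\xi\Xi}+O\big((|\xi|+|\xi|^3/\eps)e^{-c\xi^2/\eps}\big)\Big].
\]
Divide by $s$ and integrate. Since $|s|\ge\max\{\theta,|\xi|\}$, the error term in the brackets contributes $O(\min\{\sqrt\eps,\eps/\theta\})$. The range $|\xi|>\xi_0$ contributes $O(e^{-c/\eps})$, both for the true integrand by \eqref{eq:high} and for the Gaussian term. Finally, $1/s$ is the Fourier transform of $e^{-\theta v}\mathbf 1\{v>0\}$. With $\nu:=\min\{1,\sqrt\eps/\theta\}$, we conclude that
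\[
D^-(u)=\eps\, e^{(K(\theta)-\theta u)/\eps}\Big[q(\theta)\,\E\big[e^{-\theta\Xi}\mathbf 1\{\Xi>0\}\big]+O(\sqrt\eps\,\nu)\Big].
\]

If $u\in(g^-,\gamma]$, choose $\theta$ with $K'(\theta)=u$. The exponential factor is then $\cE^-(u)$ and $\Xi$ is centered. The expectation is at least $e^{-1}\PR(0<\Xi<1/\theta)\ge c\nu$, which dominates the error. As $\nu\ge c\sqrt\eps$, this proves \eqref{eq:Dm}. If $u\le g^-$, let $\theta\downarrow0$. The limiting mean of $\Xi$ is nonnegative, so $D^-(u)\ge\eps(q(0)/2-C\sqrt\eps)\ge c\eps$.
\end{proof}

\section{The Optimal Action Near a First-Order Tie}\label{app:plateau}

\begin{proposition}\label{prop:plateau}
Let $\mathcal M$ be a compact set of exposed points. For every sufficiently small $\eta>0$ there are $c,C$ such that the following holds. Let $m\in\mathcal M$ and $(y,z)\in\cD$, and put $u=(m-y)/z$ and $\Delta=\Delta_\beta(\bar x,y,z;w_\beta U'(m))$.
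\begin{enumerate}
\item If $\gamma+C\eps\log(1/\eps)\le u\le g^++\eta/z$, then $\Delta\ge cz\eps^{3/2}\cE^+(u)$.
\item If $g^--\eta/z\le u\le\gamma-C\eps\log(1/\eps)$, then $\Delta\le-cz\eps^{3/2}\cE^-(u)$.
\item If $u\in[0,1]$, then $|\Delta|\le Cz\eps^{-2}(\cE^+(u)+\cE^-(u))$.
\end{enumerate}
\end{proposition}

\begin{proof}
Fix $m$, and regard $u=(m-y)/z$ as a function of the augmented state. Write $p:=U'(m)$ and $\cE^*:=e^{-I^*/\eps}$. All constants below are uniform in $m\in\mathcal M$ and $(y,z)\in\cD$.

\textbf{Step 1. Reduction to a target problem.} Let $\phi(j):=U(m)+p(j-m)-U(j)$, which is nonnegative on $[0,1]$. Since $\lambda=pw_\beta$, identity \eqref{eq:gap} gives $V=U(m)+p(y-m)+p\eps zv_\beta(x)-L$, where
\[
L(x,y,z):=\inf_\pi\E_x^\pi\Big[\phi(y+zJ)+p\eps z\sum_t\beta^td(X_t,A_t)\Big]\ge0 .
\]
Because $d(\bar x,0)=d(\bar x,1)=0$,
\begin{equation}\label{eq:adv}
\eps z\Delta=(\T_0L-\T_1L)(\bar x,y,z).
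\end{equation}

\textbf{Step 2. Comparison functions.} By compactness there is $\eta_0>0$ such that $U''\le-c$ within distance $\eta_0$ of $m$, and $\phi\ge c$ on the rest of $[0,1]$. For $2\eta\le\eta_0$, define
\begin{align*}
\psi^+(j)&:=\int_{m-2\eta}^m(t-j)^+|U''(t)|\,dt,&\chi^+(j)&:=C_0\big((m-2\eta-j)^+\big)^2,\\
\psi^-(j)&:=\int_m^{m+2\eta}(j-t)^+|U''(t)|\,dt,&\chi^-(j)&:=C_0\big((j-m-2\eta)^+\big)^2.
\end{align*}
On $[0,1]$, the functions $\psi^\pm$ and their Lipschitz constants are $O(\eta)$. For small $\eta$ and large $C_0$, Taylor's formula with integral remainder therefore gives
\begin{equation}\label{eq:phi}
\psi^++\psi^-\le\phi\le\psi^++\psi^-+\chi^++\chi^-\qquad\text{on }[0,1].
\end{equation}
Let $\Psi^\pm:=\E_x^{\pi^\pm}\psi^\pm(y+zJ)$ and $R^\pm:=\E_x^{\pi^\pm}\chi^\pm(y+zJ)$. At state $x$, the operator $\T_{\pi^\pm(x)}$ leaves $\Psi^\pm$ and $R^\pm$ unchanged. By Lemma~\ref{lem:couple}, for small $\eta$ we also have
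\begin{equation}\label{eq:cheap}
|\T_1\Psi^\pm-\T_0\Psi^\pm|\le p\eps zd_0 .
\end{equation}
Since $(\psi^++\chi^+)(y+zJ)\le Cz^2((u-J)^+)^2$, the bound \eqref{eq:chern} yields, for both actions,
\begin{equation}\label{eq:size}
\T_a(\Psi^++R^+)\le Cz^2\cE^+(u)\quad(u\le1),\qquad \T_a(\Psi^-+R^-)\le Cz^2\cE^-(u)\quad(u\ge0).
\end{equation}
In the same way, $\T_aR^+\le Cz^2\cE^+(u-2\eta/z)$ whenever $u-2\eta/z\le1$.

At a marginal state, the substitution $t=y+zv$ gives
\[
\T_0\Psi^+-\T_1\Psi^+=z^2\int_{u-2\eta/z}^uD^+(v)\,|U''(y+zv)|\,dv .
\]
Here $D^+(v)=0$ for $v\le0$, and $D^+(v)\ge-C\cE^*$ for $0<v<\gamma$ by \eqref{eq:chern}. For $v\ge\gamma$ we apply \eqref{eq:Dp}. Of this positive part we keep only $[u-\eps,u]$, where $\cE^+(v)\ge c\cE^+(u)$. Thus, for every $u$,
\begin{equation}\label{eq:key}
\T_0\Psi^+-\T_1\Psi^+\ge cz^2\eps^{5/2}\cE^+(u)\,\mathbf 1\{u\ge\gamma+\eps\}-Cz^2\cE^* .
\end{equation}

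\textbf{Step 3. Lower bound on $L$.} For every augmented state and every action,
\[
\T_a\Psi^++p\eps z\,d(x,a)\ge\Psi^+-Cz^2\cE^* .
\]
This is immediate for $a=\pi^+(x)$. For the other action, it follows from \eqref{eq:key} at marginal states and from \eqref{eq:cheap} elsewhere. Telescope along an arbitrary policy, using $\sum_tZ_t^2\le z^2/\eps$ and $\psi^+\le\phi$. This gives
\begin{equation}\label{eq:low}
L\ge\Psi^+-Cz^2\cE^*/\eps .
\end{equation}

\textbf{Step 4. Upper bound on $L$.} Let $H:=\Psi^++R^++\Psi^-+R^-$. Consider the policy that follows $\pi^+$ when the current value of $u$ is at least $\gamma$, and $\pi^-$ otherwise. In the first case, the chosen action leaves $\Psi^++R^+$ unchanged, and $\T_a(\Psi^-+R^-)\le Cz^2\cE^*$ by \eqref{eq:size}. The second case is symmetric. So $\T_aH\le H+Cz^2\cE^*$ under this policy. Telescoping and \eqref{eq:phi} give
\begin{equation}\label{eq:up}
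L\le H+Cz^2\cE^*/\eps .
\end{equation}

\textbf{Step 5. Conclusion.} Part (c) follows from \eqref{eq:adv}, \eqref{eq:size}, \eqref{eq:up} and $L\ge0$. For (a), apply \eqref{eq:low} to $\T_0L$ and \eqref{eq:up} to $\T_1L$. By \eqref{eq:size} and \eqref{eq:key},
\[
\eps z\Delta\ge z^2\Big[c\eps^{5/2}\cE^+(u)-C\cE^+(u-2\eta/z)-C\cE^*/\eps\Big].
\]
Here we used $u-2\eta/z\le\min\{u,g^+\}-\eta$. Since $I^+$ is strictly decreasing on $[\gamma,g^+]$, the same inequality gives $\cE^+(u-2\eta/z)\le e^{-c/\eps}\cE^+(u)+\cE^*$. Since $(I^+)'(\gamma)<0$, we have $\cE^*\le\eps^4\cE^+(u)$ once the constant in the hypothesis of (a) is large enough. The first term in the brackets therefore dominates, which proves (a). Part (b) is symmetric, with $\Psi^-$ and \eqref{eq:Dm} in place of $\Psi^+$ and \eqref{eq:Dp}.
\end{proof}

\section{Proofs of Theorems~\ref{thm:main} and~\ref{thm:other}}\label{app:main}

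\subsection{Proof of Theorem~\ref{thm:main}}
For small $\eta_1>0$, every point of $\mathcal M=[-\eta_1,1+\eta_1]$ is exposed. Apply Proposition~\ref{prop:plateau} with $\eta\le\eta_1$. On $\mathcal M$, the map $m\mapsto w_\beta U'(m)$ has derivative between $-C$ and $-c$, and is within $O(\eps)$ of $wU'(m)$. Parts (a) and (b) of the proposition therefore give \eqref{eq:sign} whenever
\[
wU'(y+zg^+)-c_1\le\lambda\le wU'(y+zg^-)+c_1,
\]
for a constant $c_1>0$.

Next let $V^0(x,y,z)$ be the expected utility of never activating. By Lemma~\ref{lem:couple}, there is $\lambda_0$ such that $\T_1V^0-\lambda\eps z<\T_0V^0=V^0$ for all $\lambda\ge\lambda_0$. Telescoping gives $V=V^0$, so $\Delta_\beta<0$ for these penalties.

Suppose that \eqref{eq:sign} fails in the remaining ranges along a sequence $\beta_n\to1$. Pass to a limit point $(y,z,\lambda)$ of the parameters. Proposition~\ref{prop:first} applies, because either $z=0$ or $F$ is concave and strictly concave in $g$. Let $(b,g)$ maximize $F$ and put $p=U'(y+zg)$. Then $(b,g)$ is optimal in $\cR$ for the penalty $\lambda/p$. There are two cases.
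\begin{itemize}
\item Let $\lambda\le wU'(y+zg^+)-c_1$. If $\lambda/p\ge w$, then $g\le g^+$ by \eqref{eq:mono}, so $\lambda\ge wp\ge wU'(y+zg^+)$, which is false. Hence $\alpha(\bar x,\lambda/p)>0$.
\item Let $\lambda\ge wU'(y+zg^-)+c_1$. If $\lambda/p\le w$, then $g\ge g^-$ by \eqref{eq:mono}, so $\lambda\le wp\le wU'(y+zg^-)$, which is false. Hence $\alpha(\bar x,\lambda/p)<0$.
\end{itemize}
In both cases $\Delta_{\beta_n}$ eventually has the asserted sign, a contradiction. This proves (a).

For (b), write $wU'(y+zu)=w_\beta U'(y+zu_\eps)$ with $u_\eps=u+O(\eps)$. Proposition~\ref{prop:plateau} shows that $|\Delta_\beta|$ is within factors polynomial in $\eps$ of $\max\{\cE^+(u_\eps),\cE^-(u_\eps)\}$. The claim follows. \qed

\subsection{Proof of Theorem~\ref{thm:other}}
(a) By \eqref{eq:mono} and Lemma~\ref{lem:gamma}, $b^\pi>b^{\pi'}$ and $g^\pi>g^{\pi'}$ for all $\pi\in\Pi^+$ and $\pi'\in\Pi^-$. For $\lambda>0$, the function $F$ is strictly convex or strictly monotone on every segment, so its maximizers are vertices of $\cR$. Two distinct vertices tie for at most one $\lambda$. Outside a finite set of penalties, the maximizer $(b,g)$ is therefore unique.

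Let $p=U'(y+zg)$ and $\omega=\lambda/p$. The point $(b,g)$ is optimal in $\cR$ for the penalty $\omega$. It is the only such point, because by convexity $F$ would be at least as large at any other. Hence it is the point of $\pi_\omega$, and $\omega\ne w$.

If $\omega<w$, some $\pi\in\Pi^+$ has a larger value of $F$ than every $\pi'\in\Pi^-$, which means that $\lambda<\widehat W$. If $\omega>w$, some $\pi'\in\Pi^-$ has a larger value than every $\pi\in\Pi^+$, which implies $\lambda>\widehat W$. By Proposition~\ref{prop:first}, the limit of $\Delta_\beta$ has the sign of $w-\omega$, and thus that of $\widehat W-\lambda$.

(b) The set of exposed points is open. Apply Proposition~\ref{prop:plateau} to a small closed interval around $y+z\gamma$, as in the first paragraph of the previous proof.

The final assertion follows because, for an indexable arm, $W_\beta$ lies between any penalty with $\Delta_\beta>0$ and any penalty with $\Delta_\beta<0$. \qed

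\section{Proofs of Theorem~\ref{thm:policy} and Corollary~\ref{cor}}\label{app:policy}

\subsection{Proof of Theorem~\ref{thm:policy}}

\textbf{Step 1. The deterministic limit.} Let $B^i_t:=\eps\sum_{s<t}\beta^sA^i_s$. The variables $r^i(X^i_{t+1})-g_0^i-w^iA^i_t$ are bounded martingale differences. By Doob's inequality, the event
\begin{equation}\label{eq:good}
\big|Y^i_t-(1-\beta^t)g_0^i-w^iB^i_t\big|\le\eps^{1/4}\quad\text{for all }i,t
\end{equation}
has probability tending to one, uniformly over policies. The objective is thus $\E\,\Phi(B^1,\dots,B^N)+o(1)$, where $\Phi(b):=\sum_iU^i(g_0^i+w^ib^i)$.

The function $\Phi$ is increasing and strictly concave. Let $b_*$ be its maximizer on $\{b\in[0,1]^N:\sum_ib^i=M\}$. This point is approached by time-sharing among sets of $M$ arms. So the index policy is asymptotically optimal if and only if $(B^i)_i\to b_*$ in probability.

Put $f^i(b):=w^i(U^i)'(g^i_0+w^ib)$, which is strictly decreasing. The point $b_*$ is characterized by a multiplier $\nu$ such that
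\begin{equation}\label{eq:kkt}
f^i(b^i_*)\ge\nu\ \text{ if }b^i_*>0,\qquad f^i(b^i_*)\le\nu\ \text{ if }b^i_*<1 .
\end{equation}
Write $z=\beta^t$. By Theorem~\ref{thm:main}, on the event \eqref{eq:good} the index of arm $i$ at time $t$ is
\begin{equation}\label{eq:rank}
f^i(B^i_t+z\zeta^i)+o(1),\qquad\text{uniformly in }t .
\end{equation}
We work on this event from now on.

\textbf{Step 2. Sufficiency.} Let $e^i:=b^i_*-B^i_t$, so that $\sum_ie^i=Mz$. Fix $z_0>0$. We show by induction on $t$ that, for small $\eps$,
\begin{equation}\label{eq:inv}
-\eps\le e^i\le z+\eps\quad\text{for all }i,\text{ as long as }z\ge z_0 .
\end{equation}
This holds at $t=0$. The quantity $e^i$ decreases only when arm $i$ is active, and $e^i-z$ increases only when it is passive, in each case by $\eps z$. It therefore suffices to exclude two situations. Below, $\delta$ and $\delta'$ are positive constants that depend on $z_0$ but not on $\eps$.

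Suppose that $e^i\le0$ and arm $i$ is active. Then $b_*^i<1$, so \eqref{eq:kkt} and \eqref{eq:rank} show that its index is at most $\nu-\delta$. The same bound holds on the set $\cS$ of the $N-M$ passive arms. Each $j\in\cS$ then satisfies $e^j\le z\zeta^j-\delta'$. This follows from \eqref{eq:kkt} if $b^j_*>0$, and from $e^j\le0$ if $b^j_*=0$. Summing over all arms and using \eqref{eq:crit},
\[
Mz\le(M-1)(z+\eps)+z\sum_{j\in\cS}\zeta^j-\delta'\le Mz+N\eps-\delta' ,
\]
which is impossible for small $\eps$.

Suppose that $e^i\ge z$ and arm $i$ is passive. Then $b^i_*>0$, so its index is at least $\nu+\delta$. The same bound holds on the set $\cS$ of the $M$ active arms. Each $j\in\cS$ then satisfies $e^j\ge z\zeta^j+\delta'$. This follows from \eqref{eq:kkt} if $b_*^j<1$, and from $e^j\ge z$ if $b^j_*=1$. Hence
\[
Mz\ge z+z\sum_{j\in\cS}\zeta^j+\delta'-N\eps\ge Mz+\delta'-N\eps,
\]
which is again impossible.

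This proves \eqref{eq:inv}, and so $|B^i-b^i_*|\le z_0+O(\eps)$. Since $z_0$ is arbitrary, the index policy is asymptotically optimal.

\textbf{Step 3. Necessity.} Given a feasible point $b_*$ and an arm $i$, choose quadratic utilities with
\[
f^j(b)=1-k(b-b^j_*)\quad(j\ne i),\qquad f^i(b)=1-k^2(b-b^i_*).
\]
For small $k>0$ they are increasing and risk-averse, and $b_*$ maximizes $\Phi$. By \eqref{eq:rank}, any strict ordering of the numbers $f^j(\zeta^j)$ persists among the indices while $z\ge1-\delta$, for some $\delta>0$.

Suppose that $|\cS|=N-M$ and $\Sigma:=\sum_{\cS}\zeta^j>1$. Pick $i\notin\cS$. Set $b^i_*=0$, set $b^j_*=\zeta^j/\Sigma<\zeta^j$ on $\cS$, and set $b_*^j=1$ for the other $M-1$ arms. For small $k$, the arms of $\cS$ have the strictly smallest values of $f^j(\zeta^j)$. So arm $i$ is active while $z\ge1-\delta$, and $B^i\ge b^i_*+\delta$.

Suppose instead that $|\cS|=M$ and $\Sigma:=\sum_{\cS}(1-\zeta^j)>1$. Pick $i\notin\cS$. Set $b_*^i=1$, set $b^j_*=1-(1-\zeta^j)/\Sigma>\zeta^j$ on $\cS$, and set $b^j_*=0$ for the other arms. For small $k$, the arms of $\cS$ have the strictly largest values. So arm $i$ is passive while $z\ge1-\delta$, and $B^i\le b^i_*-\delta$.

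In both cases, strict concavity of $\Phi$ keeps the gap bounded away from zero. \qed

\subsection{Proof of Corollary~\ref{cor}}
(a) Let $\bar\zeta$ be the mean of the $\zeta^j$. Averaging \eqref{eq:crit} over subsets gives $\bar\zeta\le1/(N-M)$ and $1-\bar\zeta\le1/M$. But $1/M+1/(N-M)\le5/6$ in the stated range.

(b) Here \eqref{eq:crit} reads $\zeta\le1/2$. The map $(q_0,q_1)\mapsto(1-q_1,1-q_0)$ sends $\zeta$ to $1-\zeta$. It therefore suffices to show that $q_0<q':=1-q_1$ implies $\zeta<1/2$.

Let $\Lambda_q(\theta):=\log(1+q(e^\theta-1))$, and let $\theta_q(t)>0$ solve $\Lambda_q(\theta)=\theta(q+t)$. Put $t_0:=(q_1-q_0)/2$. As in \eqref{eq:area}, at the midpoint $q_0+t_0$ we have $I^-=\int_0^{t_0}\theta_{q_0}(t)\,dt$ and $I^+=\int_0^{t_0}\theta_{q'}(t)\,dt$.

Fix $t\in(0,t_0)$, and put $\theta=\theta_{q_0}(t)$ and $v=q_0+t<1/2$. Let $Q(v'):=(e^{\theta v'}-1)/(e^\theta-1)$. Then $\Lambda_q(\theta)\ge\theta v'$ exactly when $q\ge Q(v')$, and $q_0=Q(v)$. By convexity of $\sinh$ on $[0,\infty)$,
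\[
Q(1-v)-Q(v)=\frac{\sinh(\theta(1/2-v))}{\sinh(\theta/2)}\le1-2v .
\]
Thus $\hat q:=1-v-t=q_0+1-2v$ satisfies $\Lambda_{\hat q}(\theta)\ge\theta(\hat q+t)$. The function $q\mapsto\Lambda_q(\theta)-\theta(q+t)$ is strictly concave, vanishes at $q_0$ and is nonnegative at $\hat q$. Since $q_0<q'<\hat q$, it is positive at $q'$. As $\Lambda_{q'}(\theta)/\theta$ increases with $\theta$, we get $\theta_{q'}(t)<\theta_{q_0}(t)$.

Hence $I^+<I^-$ at the midpoint. Since $I^+-I^-$ is decreasing, $\gamma$ lies below the midpoint, that is, $\zeta<1/2$. \qed

\end{document}
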